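# GEOMETRICALLY DIMINISHING RETURNS TO SMOOTHNESS: WORST-CASE MINIMAX EXPONENTS FOR THE FUNCTIONAL HAZARD UNDER POLYNOMIAL SMALL BALL AND TRUNCATION CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We estimate the conditional hazard of a real response given a bounded Hilbertian covariate. Responses are missing at random, with observation probability bounded below. Balls of radius $r$ centred on the support have probability at least of order $r^d$, and the squared error of truncation at $J$ basis vectors is $O(J^{-\nu})$, where $d\nu>2$. The conditional law has an integer number $\beta\ge2$ of bounded derivatives in the covariate and, on the support, its density has two in the response. Up to logarithms, the worst-case minimax rate in integrated loss is $n^{-2s/(5s+2d)}$, where*
$$s=1+q+\dots+q^{\beta-2}+\min\{1,\ q^{\beta-1}+1/\nu\},\qquad q=1-\frac{2}{d\nu}.$$
*For $\beta=2$ and estimation at a given curve, $s$ is replaced by $s_*=1+(\nu-\max\{1,2/d\})_+/(1+\nu)<2$. Up to logarithms, this pointwise rate is attained on average over the curves, and for one covariate law it cannot be improved at any curve of the support. The two conditions therefore cannot yield the pointwise second-order rate associated with local linear k nearest neighbours estimation.*

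**Keywords:** *conditional hazard; functional data; minimax rate; small ball probability; basis truncation; missing at random.*

## 1. INTRODUCTION

When the explanatory variable is a curve, nonparametric rates are usually expressed through the small ball probability $\varphi_a(r)=\mathbb P(\|A-a\|\le r)$. General accounts of functional data are given by Ramsay and Silverman [1] and by Ferraty and Vieu [2].

Local linear fitting (Fan and Gijbels [3]) aims to reduce the bias from $r$ to $r^2$. Hilbertian versions are due to Baíllo and Grané [4], who truncate the curves at $J$ basis vectors, and to Berlinet et al. [5]. Attouch et al. [6] select the bandwidth of a functional local linear estimator by nearest neighbours.

Bouabça, Bouabsa and Bellatrach [7] combine these ideas to estimate a conditional hazard with responses missing at random. They assume a small ball condition and a squared truncation error $O(J^{-\nu})$. For the conditional distribution function, with $k$ neighbours, they state the rate
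$$J^{-\nu}+\varphi_a^{-1}(k/n)^2+\sqrt{\log n/k}.\tag{1}$$
If $\varphi_a(r)\asymp r^d$ and $J$ is large, this is $n^{-2/(4+d)}$ up to logarithms, the Euclidean rate for two derivatives.

The functional lower bounds of Mas [8], Chagny and Roche [9] and Meister [10] concern Hölder smoothness of order at most one. Jirak et al. [11] give upper bounds for functional local polynomials of any degree, with factors that grow as powers of $J$. Adcock et al. [12] exhibit operator learning problems in which higher smoothness leaves the minimax rate unchanged. In a fixed Euclidean space, by contrast, a support of dimension $d$ gives the full rate $n^{-\beta/(2\beta+d)}$ up to logarithms. See Bickel and Li [13] for manifolds with $\beta=2$, and Nakada and Imaizumi [14] for sets of Minkowski dimension $d$. We know of no earlier result giving the optimal rate in terms of both $d$ and $\nu$.

This article finds that rate, up to logarithms and in the worst case over covariate laws, when $d\nu>2$. In integrated loss, for every integer $\beta\ge2$, the smoothness $\beta$ is replaced by a geometric sum of ratio $q=1-2/(d\nu)$. At a given curve, for $\beta=2$, it is replaced by a number $s_*<2$, which equals $1$ when $\nu\le1$. A single covariate law gives all the lower bounds, and a multiscale linear smoother gives the upper bounds.

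Section 2 describes the model, the estimator and the assumptions. Section 3 contains the results, their proofs and a discussion. Section 4 evaluates the exponents in an example, and Section 5 concludes.

## 2. MODEL, NOTATION AND ASSUMPTIONS

### 2.1. MODEL AND ESTIMATOR

Let $\mathcal F$ be an infinite-dimensional separable real Hilbert space with a fixed orthonormal basis. Let $\Pi_J$ be the projection on the first $J$ basis vectors, and $\mathcal U$ the open unit ball. We observe $n$ independent copies of $(A,\omega,\omega B)$, where $B$ is real, $\omega\in\{0,1\}$ and $\mathbb P(\omega=1\mid A,B)=\varrho(A)$. The law $\mu$ of $A$ has support $S\subset\mathcal U$.

For $x\in S$, let $f(x,\cdot)$ and $F(x,\cdot)$ be the conditional density and distribution function of $B$, and let $h=f/(1-F)$. The point $b\in\mathbb R$ is fixed. For $g:S\to\mathbb R$, put
$$\|g\|_{C^\beta}=\inf_{\tilde g}\ \max_{0\le p\le\beta}\ \sup_{x\in\mathcal U}\|D^p\tilde g(x)\|,$$
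where $\tilde g$ ranges over the $\beta$ times continuously Fréchet differentiable extensions of $g$ to $\mathcal U$. The norm of a multilinear map is its supremum over unit vectors.

Throughout, $d,\nu>0$, $d\nu>2$, and $\beta\ge2$ is an integer. We write
$$\tau=\frac2{d\nu},\qquad q=1-\tau,\qquad [p]_q=1+q+\dots+q^{p-1},$$
$$s_\beta=\min\Big\{1+[\beta-1]_q,\ [\beta]_q+\frac1\nu\Big\},\qquad s_*=\max\Big\{1,\frac{\nu s_2}{1+\nu}\Big\}=1+\frac{(\nu-\max\{1,2/d\})_+}{1+\nu}.\tag{2}$$
The rates for $h$ and for $F$ are, respectively,
$$\psi_n(s)=n^{-2s/(5s+2d)},\qquad \bar\psi_n(s)=n^{-s/(2s+d)}.$$

The estimator uses a smoothing matrix built from curves $x_1,\dots,x_N\in S$ and an integer resolution $m\ge1$. Put $M=2^{dm}$ and $\varepsilon=2^{-s_\beta m}$.

*The tree.* For $0\le j\le\beta m$, select greedily a maximal subset $\mathcal N_j$ of the curves with mutual distances greater than $2^{-j}$. Let $z_{\beta m}(i)$ be the point of $\mathcal N_{\beta m}$ nearest to $x_i$. Let $z_{j-1}(i)$ be the point of $\mathcal N_{j-1}$ nearest to $z_j(i)$. Ties are broken by the least index. The values of $z_j$ define nested partitions $\mathcal P_j$ of $\{1,\dots,N\}$. Set
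$$J_j=\lceil2^{2j/\nu}\rceil,\qquad \pi_j=\Pi_{J_j}z_j,\qquad \Delta_j=\pi_j-\pi_{j-1},\qquad u_j=(1,2^j\Delta_j)\in\mathbb R^{1+J_j},$$
with $\Delta_0=0$. These vectors are constant on the cells of $\mathcal P_j$.

*The matrix.* Let $\mathcal J$ be the set of integer vectors $\mathbf j$ with $\beta m\ge j_1\ge\dots\ge j_\beta\ge0$. Put
$$\Sigma_p=j_1+\dots+j_p,\qquad \kappa=\min_{1\le p<\beta}(j_{p+1}+\tau\Sigma_p).\tag{3}$$
Call $\mathbf j$ *retained* if $\Sigma_\beta<s_\beta m$. To each retained $\mathbf j$ we attach a partition, a feature and a scale.

- If $j_1\le m$, take $\mathcal P_{\mathbf j}=\mathcal P_{j_1}$, $\Phi_{\mathbf j}=1$ and $\lambda_{\mathbf j}=2^{-\Sigma_\beta}$.
- If $j_1>m$, let $p$ be the least minimizer in (3). Take $\mathcal P_{\mathbf j}=\mathcal P_{j_{p+1}}$, $\Phi_{\mathbf j}=u_{j_1}\otimes\dots\otimes u_{j_p}$ and $\lambda_{\mathbf j}=2^{-\Sigma_\beta+(\Sigma_p-j_1)/\nu}$.

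If $i$ and $i'$ lie in the same cell $\Gamma$ of $\mathcal P_{\mathbf j}$, define
$$G_{\mathbf j}(i,i')=\frac{\lambda_{\mathbf j}^2}{\varepsilon^2|\Gamma|}\langle\Phi_{\mathbf j}(i),\Phi_{\mathbf j}(i')\rangle,$$
and otherwise put $G_{\mathbf j}(i,i')=0$. Let $G=\sum_{\mathbf j\text{ retained}}G_{\mathbf j}$ and $H=G(I+G)^{-1}$.

*The localized matrix, for $\beta=2$.* If $s_*=1$, let $H^*$ be the matrix of averaging over the cells of $\mathcal P_m$. Otherwise put $D=2^{2s_*m/\nu}$, and order the indices so that every cell of every $\mathcal P_j$ is an interval. Cut them into consecutive groups of size $\lceil ND/M\rceil$, the last one possibly smaller. Define $H^*$ in the same way as $H$, after intersecting the cells of each $\mathcal P_{\mathbf j}$ with the groups.

*The estimator.* Let $N-1$ be the number of complete observations. Insert the target curve $a$ among their curves at a uniformly random position $i_0$. For a function $Y$ of the response, compute
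$$\hat g(a)=\sum_{i\ne i_0}H_{i_0i}Y_i.\tag{4}$$

- For $\hat F(a,b)$, use $Y=1\{B\le b\}$ and $m=\lceil s_\beta^{-1}\log_2(1/\bar\psi_n(s_\beta))\rceil$.
- For $\hat f(a,b)$, use $Y=(2\eta)^{-1}1\{|B-b|\le\eta\}$, with $\eta=\psi_n(s_\beta)^{1/2}$ and $m=\lceil s_\beta^{-1}\log_2(1/\psi_n(s_\beta))\rceil$.

With the constants $L$ and $\delta$ introduced below, project $\hat F$ on $[0,1-\delta]$ and $\hat f$ on $[0,L]$. Then put $\hat h=\hat f/(1-\hat F)$. The estimators $\hat F^*,\hat f^*,\hat h^*$ use $H^*$ in (4) and $s_*$ in the choices of $m$ and $\eta$. Averaging over $i_0$ removes the randomization without increasing the risk.

### 2.2. ASSUMPTIONS

Fix $0<c_0\le1\le C_0$, $0<\varrho_0\le1$, $L\ge1$ and $0<\delta\le1/4$.

**(H1)** $\varphi_x(r)\ge c_0r^d$ for all $x\in S$ and $0<r\le1$.

**(H2)** $\|x-\Pi_Jx\|^2\le C_0J^{-\nu}$ for all $x\in S$ and $J\ge1$.

**(H3)** $\varrho\ge\varrho_0$ on $S$.

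**(H4)** $\|F(\cdot,b)\|_{C^\beta}\le L$, and $\|f(\cdot,y)\|_{C^\beta}\le L$ for all $y$.

**(H5)** For every $x\in S$, the function $f(x,\cdot)$ is twice continuously differentiable, $|\partial_y^2f(x,\cdot)|\le L$, and $F(x,b)\le1-\delta$.

Let $\mathcal M_\beta$ be the set of conditional densities on $S$ satisfying (H4) and (H5). Constants $c,C>0$ depend only on $d,\nu,\beta$ and the five numbers above.

### 2.3. COMMENTS ON THE ASSUMPTIONS

Conditions (H1)–(H3) are uniform versions of (W1)–(W3) in [7], for polynomial small ball probabilities. For $\beta=2$, condition (H4) corresponds to the second-order expansions assumed there. Condition (H2) bounds the thickness exponent of $S$, in the sense of Hunt and Kaloshin [15], by $2/\nu$.

The restriction $d\nu>2$ is the range in which (H2) adds geometric information. Indeed, under (H1) alone, orthonormalizing successive nets of $S$ gives a basis in which (H2) holds with $\nu=2/d$.

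Several of our tools are classical. The expansion behind $G$ is of sparse grid type [16]. Including the target curve in a ridge fit, and analysing the fit by exchangeability, goes back to Vovk [17] and to Forster and Warmuth [18]. Lemma 4 is a bound of Kahane–Salem–Zygmund type [19], and a sharper form is due to Boedihardjo [20]. The testing arguments are those of Assouad and Le Cam [21], and the passage to a single unfavourable model follows the individual lower bounds of [22].

## 3. RESULTS AND DISCUSSION

### 3.1. RESULTS

All statements involving $n$ hold for $n$ large enough.

**Theorem 1 (integrated loss).**

(i) *Under* (H1)–(H5),
$$\mathbb E\int\big(\hat h(a,b)-h(a,b)\big)^2\mu(da)\le C(\log n)^{2\beta}\,\psi_n(s_\beta)^2.$$

(ii) *There is a law $\mu_*$, depending only on $d$ and $\nu$, which satisfies* (H1), (H2) *and $\varphi_x(r)\le Cr^d$ on its support, and has the following property. Even if $\mu=\mu_*$ is known and no response is missing, every estimator $\tilde h$ satisfies*
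$$\sup_{f\in\mathcal M_\beta}\mathbb E\int\big(\tilde h(a,b)-h(a,b)\big)^2\mu_*(da)\ge c(\log n)^{-\beta}\,\psi_n(s_\beta)^2.$$

*Both assertions hold for $F$, with $\bar\psi_n$ in place of $\psi_n$.*

**Theorem 2 (pointwise loss).** *Let $\beta=2$.*

(i) *Under* (H1)–(H3), *there is a measurable function $R_n$ such that*
$$\sup_{f\in\mathcal M_2}\mathbb E\big(\hat h^*(a,b)-h(a,b)\big)^2\le R_n(a)\quad(a\in S),\qquad \int R_n\,d\mu\le C(\log n)^6\psi_n(s_*)^2.$$

(ii) *Let $\mu=\mu_*$ be known and let no response be missing. For any $a\in S$ and any estimators $\tilde h_n$, put*
$$p_n(f)=\mathbb P_f\big(|\tilde h_n-h(a,b)|\ge c(\log n)^{-5/2}\psi_n(s_*)\big).$$
*Then $\sup_{f\in\mathcal M_2}p_n(f)\ge1/4$. Moreover, there is a single $f\in\mathcal M_2$ with $\limsup_np_n(f)\ge1/4$.*

*Both assertions hold for $F$, with $\bar\psi_n$ in place of $\psi_n$.*

We deduce these results from the next two theorems, which do not involve the responses. Write $\mathbf g=(g(x_1),\dots,g(x_N))^\top$.

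**Theorem 3.** *Assume* (H1) *and* (H2). *Let $N\ge M$ and $\|g\|_{C^\beta}\le1$. The matrices $H$ and $H^*$ are symmetric, with eigenvalues in $[0,1]$, and satisfy the following bounds.*

(i) $\operatorname{tr}H\le Cm^\beta M$ *and* $N^{-1}\|(I-H)\mathbf g\|^2\le Cm^{2\beta}2^{-2s_\beta m}$.

(ii) *For $\beta=2$, $\operatorname{tr}H^*\le Cm^2M$ and, for every $i$,*
$$\big((I-H^*)\mathbf g\big)_i^2\le Cm^42^{-2s_*m}\big(1+NH^*_{ii}/M\big).$$

**Theorem 4.** *There is a continuous injection $\xi\mapsto A(\xi)$ from $\{0,1\}^{\mathbb N}$ into $\mathcal U$, depending only on $d$ and $\nu$, with the following properties. The image $\mu_*$ of the fair coin measure satisfies* (H1), (H2) *and $\varphi_x(r)\le Cr^d$. Regard functions of $\xi$ as functions on its support, and write $\xi_{\le t}=(\xi_1,\dots,\xi_t)$ and $\rho_t=2^{-t/d}$. Then, for all large $t$:*

(i) *if $\zeta(\alpha)$, $\alpha\in\{0,1\}^t$, are independent uniform signs, then with probability tending to one as $t\to\infty$,*
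$$\big\|t^{-\beta/2}\rho_t^{s_\beta}\,\zeta(\xi_{\le t})\big\|_{C^\beta}\le C;$$

(ii) *for every $\alpha\in\{0,1\}^t$,*
$$\big\|t^{-1/2}\rho_t^{s_*}\,1\{\xi_{\le t}=\alpha\}\big\|_{C^2}\le C.$$

**Proof of Theorems 1 and 2: upper bounds.** We have $N\ge\varrho_0n/2$ outside an event of probability at most $\exp(-\varrho_0n/8)$. That event is negligible because the estimators are bounded. Since $M=o(n)$, we may also assume $N\ge M$.

Given $N$, the complete pairs are independent. Their covariate law is $\mu_\varrho=\varrho\mu/\int\varrho\,d\mu$, and their conditional density is $f$.

Let $g(x)=\mathbb E(Y\mid A=x)$, and let $\sigma^2$ bound the conditional variance of $Y$. For $\hat F$ we take $\sigma^2=1$, and for $\hat f$ we take $\sigma^2=L/(2\eta)$. In the second case $g$ is an average of the functions $f(\cdot,y)$. By Jensen's inequality, the bias bounds of Theorem 3 therefore apply to $g/L$ in both cases.

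Given the curves and $i_0$, the error of (4) has mean $-((I-H)\mathbf g)_{i_0}-H_{i_0i_0}g(a)$. Its variance is at most $\sigma^2(H^2)_{i_0i_0}\le\sigma^2H_{i_0i_0}$. Its second moment is thus at most
$$2\big((I-H)\mathbf g\big)_{i_0}^2+(2L^2+\sigma^2)H_{i_0i_0}.\tag{5}$$

If $a$ is drawn from $\mu_\varrho$, the $N$ curves are i.i.d. and independent of $i_0$. We may then average (5) over $i_0$ with the curves fixed. Since $\mu\le\mu_\varrho/\varrho_0$, Theorem 3(i) bounds the integrated risk of (4) by
$$Cm^{2\beta}\big(2^{-2s_\beta m}+(1+\sigma^2)2^{dm}/n\big).$$

By (H5), smoothing in the response adds a bias of at most $L\eta^2/6$. The choices of $m$ and $\eta$ now give the stated rates for $\hat F$ and $\hat f$. The inequality
$$|\hat h-h|\le\delta^{-1}|\hat f-f|+L\delta^{-2}|\hat F-F|,$$
together with $\bar\psi_n\le\psi_n$, proves Theorem 1(i).

For $H^*$, Theorem 3(ii) bounds (5) by a quantity that does not involve $f$. The law of the curves does not involve $f$ either. Taking expectations with $a$ fixed, and adding the response bias and the negligible event, defines $R_n(a)$. The same averaging then proves Theorem 2(i).

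**Proof of Theorems 1 and 2: lower bounds.** Take $s=s_\beta$ for Theorem 1 and $s=s_*$ for Theorem 2. Let $f_0$ be the $N(b,1)$ density. Put $K_t(y)=K((y-b)/\eta_t)$, where $K$ is smooth and supported in $[-1,1]$, with the following choices.

- For the target $h$, take $K$ even, with $K(0)=1$ and $\int K=0$, and let $\eta_t=\rho_t^{s/2}$.
- For the target $F$, take $K$ odd, with $\int_{-1}^0K=1$, and let $\eta_t=1$.

Consider $f=f_0+c_1u(x)K_t(y)$, where $|u|\le\rho_t^s$ on $S$ and $c_1$ is a small constant. This is a conditional density, it is at least $f_0/2$, and it satisfies (H5). It also satisfies (H4) if $\|u\|_{C^\beta}\le C$. The target equals $2f_0(b)+2c_1u(x)$ in the first case and $1/2+c_1u(x)$ in the second.

Call $\{\xi_{\le t}=\alpha\}$ a cylinder. Its probability is $2^{-t}=\rho_t^d$. Let $t=t(n)$ be the least integer with $n\eta_t\rho_t^{2s+d}\le1$. Then $t\asymp\log n$, and $\rho_t^s\asymp\psi_n(s)$ or $\bar\psi_n(s)$ according to the target.

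Suppose that two densities, both at least $f_0/2$, differ by at most $2c_1\rho_t^s|K_t|$ on one cylinder and agree elsewhere. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, their sample laws satisfy
$$\mathrm{KL}\le Cc_1^2\,n\eta_t\rho_t^{2s+d}\le 1/2.\tag{6}$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For Theorem 1(ii), take $u=\epsilon\,\zeta(\xi_{\le t})$, with $\epsilon=t^{-\beta/2}\rho_t^s$ and $\zeta$ uniform. Flipping the sign of the cylinder containing $a$ changes the target at $a$ by at least $2c_1\epsilon$. By (6), the mean squared error at every $a$, averaged over $\zeta$, is at least $c_1^2\epsilon^2/4$.

We may project the estimator on the interval spanned by the possible values of the target. Its loss is then at most $16c_1^2\epsilon^2$. By Theorem 4(i), the signs for which $f\notin\mathcal M_\beta$ contribute only $o(\epsilon^2)$ to the averaged risk. Hence some $f\in\mathcal M_\beta$ has integrated risk at least $c\epsilon^2$.

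For Theorem 2(ii), write $a=A(\xi^a)$ and let $t_0$ be a large constant. For independent fair bits $\zeta_j\in\{0,1\}$, put
$$f_\zeta=f_0+c_1\sum_{j\ge t_0}\zeta_j\,j^{-5/2}\rho_j^{s_*}\,1\{\xi_{\le j}=\xi^a_{\le j}\}\,K_j(y).$$
Theorem 4(ii) and $\sum j^{-2}<\infty$ show that, for small $c_1$, every $f_\zeta$ belongs to $\mathcal M_2$ and is at least $f_0/2$.

Flipping $\zeta_{t(n)}$ changes the target at $a$ by at least $c_1t^{-5/2}\rho_t^{s_*}$. By (6), $\mathbb E_\zeta\,p_n(f_\zeta)\ge1/4$ for all large $n$, which proves the first assertion. Fatou's lemma, applied to $1-p_n$, gives $\mathbb E_\zeta\limsup_np_n(f_\zeta)\ge1/4$, which proves the second. ∎

**Proof of Theorem 3.** The assertion about eigenvalues follows from the definitions. The balls of radius $2^{-j-1}$ around the points of $\mathcal N_j$ are disjoint. Hence (H1) and (H2) give
$$|\mathcal P_j|\le C2^{dj},\qquad 1+J_j\le3\cdot2^{d\tau j},\qquad \|x_i-\pi_j(i)\|\le C2^{-j},\qquad \|u_j\|\le C.\tag{7}$$
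The rest of the proof relies on two lemmas.

**Lemma 1.** *If $\|g\|_{C^\beta}\le1$, then*
$$g(x_i)=\sum_{\mathbf j\in\mathcal J}2^{-\Sigma_\beta}\,T_{\mathbf j}(i)\big[u_{j_1}(i),\dots,u_{j_{\beta-1}}(i)\big]+O(2^{-\beta m}),\tag{8}$$
*where the multilinear form $T_{\mathbf j}(i)$ has norm at most $C$ and is constant on the cells of $\mathcal P_{j_\beta}$.*

*Proof:* Extend $g$ to $\mathcal U$, which is convex and contains every $\pi_j(i)$. We show that, for each level $l$ of the tree, $g(\pi_l)$ equals a sum of the form (8) over $l\ge j_1\ge\dots\ge j_\beta\ge0$, with no remainder. We use induction on the order $\beta\ge1$, keeping the tree fixed and allowing $g$ to take values in a Banach space.

Taylor's formula gives
$$g(\pi_l)=\sum_{j=0}^lE_j+\sum_{j=1}^l\sum_{p=1}^{\beta-1}\frac1{p!}D^pg(\pi_{j-1})[\Delta_j,\dots,\Delta_j].$$
Here $E_0=g(\pi_0)$, and the other $E_j$ are the Taylor remainders. Each $E_j$ is constant on the cells of $\mathcal P_j$ and has norm at most $C2^{-\beta j}$.

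The term $E_j$ corresponds to the index $(j,\dots,j)$, with the form equal to $2^{\beta j}E_j$ times the product of the first coordinates of its arguments. This settles the case $\beta=1$.

For $\beta>1$, the map $D^pg$ has $\beta-p$ bounded derivatives. By induction, expand $D^pg(\pi_{j-1})$ over $j-1\ge j_{p+1}\ge\dots\ge j_\beta\ge0$. The vector $\Delta_j$ is $2^{-j}$ times the image of $u_j$ under a coordinate projection. We thus obtain the terms with $j_1=\dots=j_p=j>j_{p+1}$, and each index occurs exactly once.

Finally, take $l=\beta m$ and use (7). ∎

**Lemma 2.** *If $\mathbf j$ is retained, $j_1>m$ and $\kappa>m$, then*
$$\Sigma_\beta+\frac d2(\tau j_1+m-\kappa)\ge s_\beta m.$$

*Proof:* By (3), $\Sigma_{p+1}\ge\kappa+q\Sigma_p$ for $1\le p<\beta$. Iterating gives $\Sigma_\beta\ge[\beta-1]_q\kappa+q^{\beta-1}m$. Write $\kappa=(1+\vartheta\tau)m$ with $\vartheta>0$. Since $\tau[\beta-1]_q=1-q^{\beta-1}$,
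$$\Sigma_\beta/m\ge[\beta]_q+\vartheta(1-q^{\beta-1})=(1-\vartheta)[\beta]_q+\vartheta\big(1+[\beta-1]_q\big).$$
If $\vartheta\ge1$, this is at least $1+[\beta-1]_q\ge s_\beta$, which is impossible for a retained index. So $\vartheta<1$.

Moreover, $\frac d2(\tau j_1+m-\kappa)\ge(1-\vartheta)m/\nu$. Adding the two inequalities gives $m$ times a convex combination of the two numbers whose minimum is $s_\beta$. ∎

*Proof of assertion* (i). The set $\mathcal J$ has at most $Cm^\beta$ elements, and $s_\beta\le\beta$. The terms of (8) that are not retained, together with the remainder, therefore form a vector $\mathbf r$ with $\max_i|\mathbf r_i|\le Cm^\beta\varepsilon$.

We claim that, on each cell $\Gamma$ of $\mathcal P_{\mathbf j}$, a retained term has the form
$$\langle\gamma_\Gamma,\Phi_{\mathbf j}(i)\rangle,\qquad\|\gamma_\Gamma\|\le C\lambda_{\mathbf j}.\tag{9}$$
If $j_1\le m$, the term is constant on $\Gamma$ and the claim is clear.

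Otherwise $T_{\mathbf j}$ and $u_{j_{p+1}},\dots,u_{j_{\beta-1}}$ are constant on $\Gamma$. Fixing those arguments leaves a $p$-linear form of norm at most $C$. Inserting basis vectors in its last $p-1$ arguments gives linear forms of norm at most $C$. Its squared Hilbert–Schmidt norm is therefore at most
$$C\prod_{l=2}^p(1+J_{j_l})\le C2^{2(\Sigma_p-j_1)/\nu},$$
which proves (9).

Let $\mathsf R$ be the matrix with one block of columns for each pair $(\mathbf j,\Gamma)$. In that block, row $i$ is $\lambda_{\mathbf j}\varepsilon^{-1}|\Gamma|^{-1/2}\Phi_{\mathbf j}(i)^\top1\{i\in\Gamma\}$. Then $\mathsf R\mathsf R^\top=G$, and (9) gives
$$\mathbf g=\mathsf R\theta+\mathbf r,\qquad \|\theta_{\mathbf j,\Gamma}\|^2\le C|\Gamma|\varepsilon^2.\tag{10}$$
In particular, $\|\theta\|^2\le Cm^\beta N\varepsilon^2$. Since $\|(I-H)\mathsf R\|^2=\|G(I+G)^{-2}\|\le1$, the bias bound follows.

For the trace, note that
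$$\operatorname{rank}G_{\mathbf j}\le|\mathcal P_{\mathbf j}|\dim\Phi_{\mathbf j},\qquad \operatorname{tr}G_{\mathbf j}\le C|\mathcal P_{\mathbf j}|\lambda_{\mathbf j}^2/\varepsilon^2.\tag{11}$$
If $j_1\le m$ or $\kappa\le m$, then (7) shows that the rank is at most $CM$. Otherwise, Lemma 2 gives
$$\operatorname{tr}G_{\mathbf j}\le C2^{d\kappa-d\tau j_1-2\Sigma_\beta+2s_\beta m}\le CM.$$

Thus $G=G'+G''$, where both matrices are positive semidefinite, and $\operatorname{rank}G'$ and $\operatorname{tr}G''$ are at most $Cm^\beta M$. By Weyl's inequalities, the eigenvalues of $G$ after the largest $\operatorname{rank}G'$ have sum at most $\operatorname{tr}G''$. Since $x/(1+x)\le\min(1,x)$, we obtain $\operatorname{tr}H\le Cm^\beta M$.

*Proof of assertion* (ii). If $s_*=1$, the assertion follows from (7) and the Lipschitz property of $g$. Otherwise $s_2=s_*(1+1/\nu)$, so that
$$\varepsilon^2D=2^{-2s_*m}.\tag{12}$$
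By (2), $s_*\le1+q$. Hence $\tau s_*\le1-q^2\le 1$, and $D=2^{d\tau s_*m}\le M$.

There are therefore at most $2M/D$ groups, each of size at most $2ND/M$. Cells and groups are intervals, so refining by the groups adds at most $2M/D$ cells to each partition.

We apply (11) to the refined partitions. If $j_1\le m$ or $2^{dj_2}\ge M/D$, the previous bounds change only by a constant. In the remaining case there are at most $CM/D$ cells, and we distinguish two possibilities.

- If $j_1\le s_*m$, then $\dim\Phi_{\mathbf j}\le CD$, so the rank is at most $CM$.
- If $j_1>s_*m$, then $\lambda_{\mathbf j}^2\le2^{-2s_*m}$, so the trace is at most $CM$ by (12).

As before, this gives $\operatorname{tr}H^*\le Cm^2M$.

The matrices are now block diagonal over the groups, and (10) holds for the refined cells. Let $\Lambda$ be the group containing $i$. The parts of $\theta$ and $\mathbf r$ that belong to $\Lambda$ have squared norm at most $Cm^4|\Lambda|\varepsilon^2$.

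Row $i$ of $(I-H^*)\mathsf R$ and row $i$ of $H^*$ involve only those parts. Their squared norms are $(G(I+G)^{-2})_{ii}$ and $((H^*)^2)_{ii}$, and both are at most $H^*_{ii}$. Applying the Cauchy–Schwarz inequality to
$$(I-H^*)\mathbf g=(I-H^*)\mathsf R\theta+\mathbf r-H^*\mathbf r$$
gives
$$\big((I-H^*)\mathbf g\big)_i^2\le Cm^4\varepsilon^2\big(1+H^*_{ii}ND/M\big).$$
Equation (12) and $D\ge1$ complete the proof. ∎

**Proof of Theorem 4.** For $t\ge1$, put $l(t)=t-\lfloor qt\rfloor=\lceil\tau t\rceil$. This is positive and nondecreasing in $t$. Let $w_t(\xi)\in\{0,\dots,2^{l(t)}-1\}$ be the integer whose binary digits are the window $\xi_{\lfloor qt\rfloor+1},\dots,\xi_t$.

Define $t_1=t$ and $t_{i+1}=\lfloor qt_i\rfloor$. The windows ending at the positive terms of $t_1,t_2,\dots$ partition the first $t$ digits. Introduce the checksum
$$w'_t=\sum_{i:\,t_i\ge1}w_{t_i}\pmod{2^{l(t)}}.$$

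Let $D_t=\lceil\rho_t^{-2s_*/\nu}\rceil$. Choose unit vectors $v_t(\alpha)\in\mathbb R^{D_t}$, for $\alpha\in\{0,1\}^t$, such that
$$|\langle v_t(\alpha),v_t(\alpha')\rangle|\le2\sqrt{t/D_t}\qquad(\alpha\ne\alpha').\tag{13}$$
Such vectors exist. For independent normalized sign vectors, Hoeffding's inequality bounds the probability that (13) fails by $4^t\exp(-2t)<1$.

Let $W_t$ and $W'_t$ be copies of $\mathbb R^{2^{l(t)}}$, with basis vectors $\mathbf e_w$, and let $V_t=\mathbb R^{D_t}$. Define
$$X(\xi)=\bigoplus_{t\ge1}\Big(\rho_t\mathbf e_{w_t}\oplus\rho_t\mathbf e_{w'_t}\oplus\rho_t^{s_*}v_t(\xi_{\le t})\Big)\in\bigoplus_{t\ge1}(W_t\oplus W'_t\oplus V_t).$$

If $\xi$ and $\xi'$ first differ at digit $t$, the earlier blocks agree and $w_t(\xi)\ne w_t(\xi')$. Since $s_*\ge1$,
$$\sqrt2\,\rho_t\le\|X(\xi)-X(\xi')\|\le C\rho_t.$$
Thus $X$ is a continuous injection, and its small ball probabilities are of exact order $r^d$.

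In the families $(W_t)$ and $(W_t')$, the first $t$ blocks have total dimension at most $C\rho_t^{-2/\nu}$. The part of $X$ in the blocks from $t$ onwards has squared norm at most $C\rho_t^2$. The same holds for $(V_t)$ with $\rho_t^{s_*}$ in place of $\rho_t$. In each family, the squared tail after $J$ coordinates is therefore at most $CJ^{-\nu}$.

Interleave the three bases, and identify the result with the basis of $\mathcal F$. For a small constant $c_*$ depending only on $d$ and $\nu$, the map $A=c_*X$ takes values in $\mathcal U$ and satisfies (H1) and (H2) with $c_0=C_0=1$. Rescaling changes derivative bounds only by constants, so we work with $X$. Two more lemmas are needed.

**Lemma 3.** *Let $u\ge1$ be an integer. Let $\mathcal B_1,\dots,\mathcal B_{\beta-1}$ be distinct blocks chosen among the $W_j$ with $j>u$ and the $W'_j$ with $j\ge u$. For each $\alpha\in\{0,1\}^u$, let $Z_\alpha$ be a multilinear form on $\mathcal B_1\times\dots\times\mathcal B_{\beta-1}$. Then*
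$$\big\|\rho_u\,Z_{\xi_{\le u}}[X_{\mathcal B_1},\dots,X_{\mathcal B_{\beta-1}}]\big\|_{C^\beta}\le C\max_\alpha\|Z_\alpha\|.$$

*Proof:* Let $P$ be the projection on $W_1\oplus\dots\oplus W_u$, and $P'$ the projection on the sum of the chosen blocks. Their ranges are orthogonal.

The vector $PX(\xi)=z_\alpha$ depends only on $\alpha=\xi_{\le u}$. The points $z_\alpha$ are at mutual distance at least $\sqrt2\rho_u$. Also, $\|P'X(\xi)\|^2\le\beta\rho_u^2$.

Take a smooth function $\chi$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put
$$\Theta_\alpha(x)=\chi(\|Px\|^2)\,\chi\Big(\frac{\|P'x\|^2}{8\beta}\Big)\,Z_\alpha[x_{\mathcal B_1},\dots,x_{\mathcal B_{\beta-1}}].$$
This function depends only on $Px$ and $P'x$, and vanishes unless both are bounded by a constant. By Leibniz's rule, its derivatives up to order $\beta$ are bounded by $C\|Z_\alpha\|$, whatever the dimensions of the blocks.

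The terms of the sum $\sum_\alpha\rho_u^\beta\,\Theta_\alpha((x-z_\alpha)/\rho_u)$ have disjoint supports. Its derivative of order $p\le\beta$ is therefore bounded by $C\rho_u^{\beta-p}\max_\alpha\|Z_\alpha\|$. By multilinearity, the sum takes the required value at every $X(\xi)$. ∎

**Lemma 4.** *Let $Z$ be an array of order $p$ whose sides are at most $2^t$. Suppose that its entries are independent uniform signs on a fixed set and zero elsewhere, and that each line parallel to an axis contains at most $Q$ nonzero entries. Then, with probability at least $1-4\exp(-3t)$,*
$$\|Z\|\le C_p\,t^{(p+1)/2}\sqrt Q.$$

*Proof:* Consider a box $I_1\times\dots\times I_p$, where the $I_l$ are nonempty sets of indices and $\max_l|I_l|=n_0$. It contains at most $Q\prod_l|I_l|/n_0$ nonzero entries. By Hoeffding's inequality,
$$\big|Z[1_{I_1},\dots,1_{I_p}]\big|\le\Big(2(p+3)\,tQ\prod_l|I_l|\Big)^{1/2}\tag{14}$$
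fails with probability at most $2\exp(-(p+3)tn_0)$. There are at most $2^{tpn_0}$ such boxes. Summing over $n_0$ shows that (14) holds for all boxes with the stated probability.

Let $x$ be a nonnegative vector of norm at most one, with decreasing rearrangement $(x_j^*)$ extended by zero. Then $x=\sum_j(x_j^*-x_{j+1}^*)1_{I^{(j)}}$ for sets with $|I^{(j)}|=j$, and
$$\sum_j(x_j^*-x_{j+1}^*)\sqrt j\le\sum_jx_j^*/\sqrt j\le\sqrt{1+t}.$$
Split each argument of $Z$ into its positive and negative parts, expand them in this way, and apply (14). ∎

*Proof of assertion* (i). Take $t$ large enough that $t_\beta\ge1$, and note that $t_i\le q^{i-1}t$. Let $\zeta$ be any function on $\{0,1\}^t$. We represent it in two ways, one for each branch of the minimum in (2).

First, take $u=t_\beta$ and the blocks $W_{t_1},\dots,W_{t_{\beta-1}}$. A word of length $t$ is specified by its prefix $\alpha$ of length $u$ and by $(w_{t_1},\dots,w_{t_{\beta-1}})$. Let the entry of $Z_\alpha$ at this position be the value of $\zeta$ at that word.

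The function in Lemma 3 is then $\rho_{t_1}\cdots\rho_{t_\beta}\zeta$, and $\rho_{t_1}\cdots\rho_{t_\beta}\ge\rho_t^{[\beta]_q}$. Hence
$$\big\|\rho_t^{[\beta]_q}\zeta\big\|_{C^\beta}\le C\max_\alpha\|Z_\alpha\|,\qquad\text{with }Q=2^{l(t)}\le2\rho_t^{-2/\nu},\tag{15}$$
where $Q$ bounds the number of nonzero entries on a line.

Second, take $u=t_{\beta-1}$ and the blocks $W'_t,W_{t_1},\dots,W_{t_{\beta-2}}$. For each word with prefix $\alpha$, put its value of $\zeta$ at the position $(w'_t,w_{t_1},\dots,w_{t_{\beta-2}})$ of $Z_\alpha$. Put zeros elsewhere. For fixed $\alpha$, the occupied positions satisfy
$$w'_t\equiv w_{t_1}+\dots+w_{t_{\beta-2}}+\text{constant}\pmod{2^{l(t)}}.$$
All the coordinates are smaller than $2^{l(t)}$, so each is determined by the others. Every line therefore contains at most one nonzero entry.

The function in Lemma 3 is now $\rho_t\rho_{t_1}\cdots\rho_{t_{\beta-1}}\zeta$. Hence
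$$\big\|\rho_t^{1+[\beta-1]_q}\zeta\big\|_{C^\beta}\le C\max_\alpha\|Z_\alpha\|,\qquad\text{with }Q=1.\tag{16}$$

For random signs, apply Lemma 4 with $p=\beta-1$, and take a union bound over the at most $2^t$ prefixes. With probability tending to one, $\max_\alpha\|Z_\alpha\|\le Ct^{\beta/2}\sqrt Q$. Then (15) gives the exponent $[\beta]_q+1/\nu$, and (16) gives $1+[\beta-1]_q$. The smaller of the two is $s_\beta$.

*Proof of assertion* (ii). For $\beta=2$, the arrays $Z_\alpha$ are vectors, and $\|Z_\alpha\|\le\sqrt Q\max|\zeta|$. So (15) and (16) show that, for every $\zeta$,
$$\|\zeta(\xi_{\le t})\|_{C^2}\le C\rho_t^{-s_2}\max|\zeta|.\tag{17}$$

Now fix $\alpha\in\{0,1\}^t$. The linear functional $x\mapsto\langle v_t(\alpha),x_{V_t}\rangle$ has norm one, and it equals $\rho_t^{s_*}$ on the cylinder of $\alpha$. On each other cylinder it is constant. By (13) and (2), that constant has modulus at most
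$$2\sqrt t\,\rho_t^{s_*(1+1/\nu)}\le2\sqrt t\,\rho_t^{s_2}.$$
Subtract the function that takes these constant values on the other cylinders and vanishes on the cylinder of $\alpha$. By (17), its $C^2$ norm is at most $C\sqrt t$. The difference is $\rho_t^{s_*}1\{\xi_{\le t}=\alpha\}$, which proves (ii). ∎

### 3.2. DISCUSSION AND COMMENTS

*Consequence for the rate stated in* [7]. Since $s_*<2$ for every finite $\nu$, the rate $\bar\psi_n(s_*)$ is slower than $n^{-2/(4+d)}$ by a power of $n$. Theorem 2(ii) thus shows that no estimator attains the optimized form of (1) for all smooth models on $\mu_*$. This is true at every curve of the support, and it holds for a fixed model, in probability and hence almost completely.

The same applies to the hazard. With $\ell$ neighbours in the response, the stochastic term $(n\log n/(k\ell))^{1/2}$ suggested by (W6) of [7] leads to $\psi_n(2)=n^{-2/(5+d)}$. The term printed in their Theorem 1 is smaller still.

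We do not claim that $\mu_*$ meets the further requirements in [7] that $\varphi_a$ and the local Gram matrix be invertible. Our conclusion is that the orders of the small ball probability and of the truncation error cannot by themselves imply these rates.

*Integrated and pointwise loss.* For $d\ge2$ we have $s_2=2$. The second-order rate is then attained, up to logarithms, in integrated loss, although no estimator attains it uniformly over $\mathcal M_2$ at any given curve of $\mu_*$. For $\nu\le1$, which includes the rate of decay of Brownian coefficients, $s_*=1$. Local averaging is then optimal in the sense of Theorem 2. For $d<2$ we have $s_2<2$, so the second-order rate fails in integrated loss as well.

*Origin of the geometric sum.* Under (H2), coordinates of amplitude $r$ may span $r^{-2/\nu}$ dimensions. This is enough to label all the cells of radius $r$ inside a cell of radius $r^q$. A monomial with factors of amplitudes $r,r^q,r^{q^2},\dots$ can therefore isolate a cell of radius $r$. Each further derivative forces one more factor, but each factor is larger than the one before.

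*Missing responses.* The lower bounds hold with complete data, and hence for every propensity. The upper bounds do not estimate $\varrho$. Under (H3), missingness leaves these worst-case exponents unchanged.

*Scope.* The exponents are worst cases over covariate laws, and a particular law may allow faster estimation. The estimators use the values of $d,\nu,\beta,L$ and $\delta$.

Condition (H5) is imposed only on $S$, and the lower bounds for $h$ use this. We make no claim about their sharpness under joint smoothness on all of $\mathcal U\times\mathbb R$. The lower bounds for $F$ use a fixed smooth function of $y$, so they are unaffected by this distinction.

## 4. NUMERICAL ILLUSTRATION

Take $d=4$ and $\nu=1$, so that $q=1/2$. Table 1 gives the exponent of $1/n$ in the rate for the hazard, computed exactly from (2). The last column gives the exponent $2\beta/(5\beta+8)$ that would result if every derivative counted in full.

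**Table 1. Worst-case exponents for $d=4$ and $\nu=1$.**

| Loss | $\beta$ | Effective smoothness | Exponent | Exponent with $s=\beta$ |
|---|---|---|---|---|
| Pointwise | 2 | 1 | 2/13 | 2/9 |
| Integrated | 2 | 2 | 2/9 | 2/9 |
| Integrated | 3 | 5/2 | 10/41 | 6/23 |
| Integrated | 4 | 11/4 | 22/87 | 2/7 |
| Integrated | $\beta\to\infty$ | 3 | 6/23 | 2/5 |

In this example, no finite number of derivatives is worth as much as three Euclidean ones. In general, $s_\beta$ increases strictly to the finite limit $d\nu/2+\min\{1,1/\nu\}$ as $\beta\to\infty$. For fixed $\beta$ and $\nu\to\infty$, we recover $s_\beta\to\beta$ and $s_*\to2$.

## 5. CONCLUSIONS

Under (H1)–(H5) with $d\nu>2$, the small ball exponent and the truncation exponent together determine the worst-case minimax rate for the conditional hazard, up to logarithms. The truncation error cannot be removed by taking more basis vectors, because $\nu$ enters the optimal exponent itself. The effective smoothness is $s_\beta$ in integrated loss, for every integer $\beta\ge2$, and $s_*$ in pointwise loss for $\beta=2$. The pointwise exponent for $\beta\ge3$, the exact logarithmic factors, and adaptation to $d$, $\nu$ and $\beta$ are not settled here.
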